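# The Optimal Yield of a Costly Measurement in a Rigid Convex Trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information engine that translates a harmonic trap cannot repay a measurement costing more than $k_BT/2$. We determine how far this threshold can be raised by other convex trap shapes. We consider an overdamped particle on a line, an exact position sensor with a fixed cost per reading, and a rigid trap whose stiffness lies between $\kappa/K$ and $\kappa$. Optimizing over all such traps, trap motions and measurement schedules, we prove that the threshold is $k_BT\,[\frac12(1-\alpha^2)\ln K+O(1)]$, where $\alpha=0.83992\ldots$ is Shepp's optimal-stopping constant. As $K\to\infty$, the best convex trap therefore recovers the fraction $1-\alpha^2=0.2945\ldots$ of what the second law allows. A stiff wall receding as the square root of time attains this fraction. The matching bound rests on a sharp lower bound for the entropy produced by forces that have a single sign at each instant, however often that sign is reversed. We also obtain the optimal velocity envelope up to an additive constant, and the optimal net power at zero velocity and unrestricted $K$ up to a constant factor.

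---

**Introduction.** A measurement allows work to be drawn from a single heat bath, in an amount limited by the information acquired [1,2]. The standard realization is a colloid in a movable harmonic trap [3–6]. If only the trap center is controlled, even an exact reading yields at most $k_BT/2$. Control of the stiffness removes this limit [3,4].

Panizon [7] optimized the trap motion and the measurement schedule jointly for a harmonic trap of fixed stiffness. For an exact sensor with cost $C$ per reading, that work finds the threshold $C_{max}=k_BT/2$ and the envelope $C_{env}(v)$ below which transport at velocity $v$ is profitable. The solution uses the linear-quadratic-Gaussian structure, which anharmonic traps lack. Mottes and Brenner [8] give a recursion for general landscapes, assuming full equilibration between updates, and solve it for the harmonic trap.

The effect of trap shape has been studied for particular protocols. Rafeek and Mondal [9] show that placing the trap minimum on the particle and waiting for equilibrium yields $\langle U\rangle-\min U$. For convex traps this is at most $k_BT$, by the virial theorem. Saha *et al.* [10] found no advantage in an asymmetric trap for a ratchet with free measurements. Optical walls have also been used to build piston-like information engines [11]. To our knowledge, the optimum over both the shape and the motion of a convex trap has not been determined.

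Here we determine it up to a universal additive constant, in one dimension and for the exact sensor of Ref. [7]. The yield of a reading is unbounded over convex traps. It grows as the logarithm of the stiffness ratio, with a coefficient fixed by the constant that Shepp found in optimal stopping [12].

Our bound uses the duality method of optimal transport [13,14], with a multiplier for the sign of the force. This multiplier is Shepp's value function minus its payoff, in line with the known relation between one-sided control and optimal stopping [15]. The main new step shows that alternating between the two sides of the trap cannot improve the coefficient.

**Model and Control Formulation.** We set $k_BT=\gamma=\kappa=1$, where $\gamma$ is the friction and $\kappa$ the largest allowed stiffness. Velocities are then in units of $v_{max}=\sqrt{\kappa k_BT}/\gamma$. For $1\le K<\infty$, let $\mathcal U_K$ be the set of potentials with Lipschitz derivative and $1/K\le U''\le1$ almost everywhere. The particle obeys

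$$dX_t=-U'(X_t-\lambda_t)\,dt+\sqrt2\,dB_t ,$$

and only the trap position $\lambda_t$ is controlled. The mean heat absorbed from the bath is

$$Q(t)=\mathbb E\int_0^t\big(U''-U'^2\big)(X_s-\lambda_s)\,ds. \tag{1}$$

The extracted work is $Q$ minus the increase in mean potential energy. For stepwise protocols, Itô's formula shows that this is the work used in Ref. [7].

The particle starts in equilibrium with $\lambda_0=0$, and the trap must end at $\lambda_f=vt_f$. A reading returns $X_t$ exactly and costs $C$. At the start and after each reading, the agent chooses the time of the next reading and a piecewise continuous trap path until then. These choices may depend on all earlier readings. We require the mean number of readings and $\mathbb E\int U'^2dt$ to be finite.

Let $\mathcal J$ be the mean work done on the system plus the mean measurement cost. The optimal net power is

$$\mathcal P_K(C,v)=\sup_{U\in\mathcal U_K}\ \limsup_{t_f\to\infty}\ \sup_{\text{policies}}\ \frac{-\mathcal J}{t_f}.$$

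It is governed by the *yield of one reading*, $Q_K(t)$. This is the supremum of Eq. (1) over $U\in\mathcal U_K$ and deterministic paths $\lambda$, with $X_0=0$. Unless stated otherwise, all constants implied by $O(\cdot)$ are absolute.

**The Receding Wall.** We first identify the constant. Introduce the Mills ratio

$$R(y)=\int_0^\infty e^{-ys-s^2/2}\,ds,\qquad R'=yR-1 .$$

After a reading at the origin, let a reflecting wall recede along $-b\sqrt{2t}$. Then $X_t/\sqrt{2t}$ is a standard Gaussian conditioned to exceed $-b$. The mean force on the wall is the density there, $1/[R(-b)\sqrt{2t}]$. The extracted power is therefore $b/[2tR(-b)]$.

This power is largest at the positive root $b=\alpha$ of

$$\alpha=(1-\alpha^2)R(-\alpha),\qquad \alpha=0.8399236\ldots, \tag{2}$$

which is Shepp's equation [12]. We write

$$\eta=1-\alpha^2=0.294528\ldots,\qquad h=\eta/\alpha=0.350660\ldots$$

The entropy of the particle grows at rate $1/(2t)$. Of this, $\eta/(2t)$ becomes work and $\alpha^2/(2t)$ is dissipated.

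**The Dissipation Bound.** Consider now a general force $F(x,t)$, and let $\rho$ be the density of the particle. The local velocity is $u=F-\partial_x\ln\rho$, and the entropy production rate is $\sigma=\langle u^2\rangle$ [2]. Brackets denote averages over $\rho$.

**Theorem 1.** *Let $X$ start from a point and obey $dX=F\,dt+\sqrt2\,dB$, with $F$ piecewise continuous in $t$ and smooth in $x$ with bounded derivatives. Let $0<t_0<t_1$ and suppose $\operatorname{Var}X_{t_0}\le2t_0$. Suppose that at each $t\in[t_0,t_1]$, either $F(\cdot,t)\ge0$ everywhere or $F(\cdot,t)\le0$ everywhere. Then*

$$\int_{t_0}^{t_1}\sigma\,dt\ \ge\ \frac{\alpha^2}{2}\ln\frac{t_1}{t_0}-O(1).$$

The receding wall dissipates at exactly this rate. The error term does not depend on the number of sign reversals. This matters because rapid alternation can imitate a confining force, so the bound cannot come from restricting the reachable densities.

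The proof, in Appendices A and B, uses a test function adapted to a wall on the left, together with its mirror image. We follow whichever has the smaller average. When the force has the opposite sign to the one that test function is adapted to, the ordering of the two averages supplies the missing term.

**The Optimal Yield of a Measurement.** A convex trap has a single floor, a region of width $L$ where the force is at most $1/L$. A particle cloud much narrower than $L$ can touch only one side of the trap at a time, so the force on it is nearly one-signed. Spreading beyond the floor requires climbing against the force. Appendices C and D make these statements quantitative and give our main result.

**Theorem 2.** *For all $t\ge1$ and $K\ge1$,*

$$Q_K(t)=\frac{\eta}{2}\,\ln\min(t,K)+O(1). \tag{3}$$

*This value is attained, up to $O(1)$, by the two-stiffness trap and protocol*

$$U(z)=\begin{cases}z^2/2,&z\le0,\\ z^2/(2K),&z\ge0,\end{cases}\qquad \lambda_s=-\alpha\sqrt{2\min(s,K)}. \tag{4}$$

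The second law alone gives $Q_K(t)\le\frac12\ln\min(t,K)+O(1)$; see Eq. (14). Thus $\eta$ is the exact asymptotic fraction of this ceiling that translation of a convex trap can reach.

**Macroscopic Profitability.** An exact reading renews the problem, so the steady state follows from Theorem 2 (Appendix E).

**Theorem 3.** *For $C\ge0$, $K\ge1$ and $v\ge0$,*

$$\mathcal P_K(C,v)=\sup_{t>0}\frac{Q_K(t)-C}{t}-v^2. \tag{5}$$

*No trap in $\mathcal U_K$ gives positive net power when $v\ge1$. For $0\le v<1$, the supremum of the costs for which $\mathcal P_K(C,v)>0$ is*

$$C_{env}(v)=\frac\eta2\,\ln\min\big(K,v^{-2}\big)+O(1). \tag{6}$$

*In particular, $C_{max}=\frac\eta2\ln K+O(1)$. If the stiffness ratio is unrestricted, then*

$$\sup_K\mathcal P_K(C,0)=\exp\!\big[-2C/\eta+O(1)\big],\qquad 2/\eta=6.790\ldots \tag{7}$$

For $K=1$ we have $Q_1(t)=(1-e^{-2t})/2$, and Eq. (5) gives the envelope $\frac12(1-v^2+v^2\ln v^2)$ of Ref. [7]. The speed limit of that work thus holds for every trap in $\mathcal U_K$, while its cost threshold is specific to $K=1$. With $K$ unrestricted, the envelope diverges as $\eta\,k_BT\ln(v_{max}/v)$ at low speed.

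**The Role of Convexity.** The upper bound in Theorem 2 fails for general single-well traps. Take $U(z)=\frac{1-\epsilon}{2}\ln(1+z^2)$ with $0<\epsilon<1$, so that $|U''|\le1$, and hold it fixed at the measured position.

The drift of $X_t^2$ is then at least $2\epsilon$. By the comparison theorem for one-dimensional diffusions [16], $X_t^2$ dominates a squared Bessel process of dimension $\epsilon$ at time $2t$, whose law is that of $2t\chi^2_\epsilon$. Since $\mathbb E\ln\chi^2_\epsilon$ is finite,

$$Q(t)=\mathbb E\,U(X_t)\ge\tfrac{1-\epsilon}{2}\ln t-O_\epsilon(1).$$

Without convexity, the coefficient can therefore approach the second-law value.

**Conclusion.** For a rigid convex trap on a line and an exact sensor, the largest affordable measurement cost grows asymptotically by $0.339\,k_BT$ per decade of stiffness ratio. A single receding wall achieves this rate, and no other convex shape, trap motion or measurement schedule exceeds it.

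We have not evaluated the additive constant in Eq. (3), so the result is informative for large $K$ and does not identify the best trap at moderate $K$. Noisy sensors and higher dimensions remain open. In higher dimensions a convex trap can have corners, which confine the particle from several sides at every scale.

### References

[1] T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).

[2] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).

[3] D. Abreu and U. Seifert, EPL **94**, 10001 (2011).

[4] M. Bauer, D. Abreu, and U. Seifert, J. Phys. A **45**, 162001 (2012).

[5] G. Paneru, D. Y. Lee, T. Tlusty, and H. K. Pak, Phys. Rev. Lett. **120**, 020601 (2018).

[6] L. F. Reinalter, E. Panizon, L. Muruga, and C. Bechinger, arXiv:2606.17624.

[7] E. Panizon, *Optimal Control of a Mesoscopic Information Engine*, arXiv:2603.29804.

[8] F. Mottes and M. P. Brenner, arXiv:2607.21523.

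[9] R. Rafeek and D. Mondal, J. Phys. Chem. B **129**, 2971 (2025); arXiv:2505.17546.

[10] T. K. Saha, J. N. E. Lucero, J. Ehrich, D. A. Sivak, and J. Bechhoefer, Proc. Natl. Acad. Sci. USA **118**, e2023356118 (2021).

[11] R. Goerlich, G. Pollack, E. Flaxer, S. Rahav, and Y. Roichman, arXiv:2512.01942.

[12] L. A. Shepp, Ann. Math. Statist. **40**, 993 (1969).

[13] J.-D. Benamou and Y. Brenier, Numer. Math. **84**, 375 (2000).

[14] E. Aurell, C. Mejía-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[15] I. Karatzas and S. E. Shreve, SIAM J. Control Optim. **22**, 856 (1984).

[16] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Chaps. IX and XI.

[17] A. J. Stam, Inform. Control **2**, 101 (1959).

---

## A. Two Pointwise Inequalities

Define

$$p(y)=\begin{cases}y-\eta R(y),&y\ge-\alpha,\\ y-\alpha,&y\le-\alpha,\end{cases}\qquad M_0(y)=\begin{cases}y+\eta R(y),&y\ge-\alpha,\\ 0,&y\le-\alpha.\end{cases}$$

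Equation (2) gives $\eta R(-\alpha)=\alpha$ and $\eta R'(-\alpha)=-1$. Hence $p$ is continuous and $M_0(-\alpha)=M_0'(-\alpha)=0$. Since $R$ is convex and decreasing, we have $M_0\ge0$, $0\le M_0'\le1$ and $1\le p'\le2$.

Let $\Psi$ be the primitive of $p$ with minimum zero, and set

$$\tilde\Psi(y)=\Psi(2h-y),\qquad \tilde p=\tilde\Psi',\qquad \Delta=\tilde\Psi-\Psi .$$

For functions $P$ and $N$ of $y$, write

$$\mathcal H[P,N]=N'-\tfrac14(P+N)^2+yP .$$

**Lemma.** *There is a Lipschitz function $M_1\ge0$ such that, except at finitely many points,*

$$\mathcal H[p,M_0]\ge\alpha^2,\qquad \mathcal H[\tilde p,M_1]+4\Delta\ge\alpha^2. \tag{8}$$

### The First Inequality

For $y>-\alpha$ we have $p+M_0=2y$, so

$$\mathcal H[p,M_0]=1+\eta(yR-1)-\eta yR=\alpha^2 .$$

For $y=-\alpha-z$ with $z>0$, we have $\mathcal H[p,0]=y^2-\frac14(p-2y)^2=(\alpha+z)^2-z^2/4\ge\alpha^2$.

### Estimates for $\Delta$

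The function $\Delta$ is odd about $y=h$. Put $\xi=\alpha(y-h)$. Since $h+\alpha=1/\alpha$, the points $\xi=-1$ and $\xi=1$ are $y=-\alpha$ and $y=y_1:=2h+\alpha=1.541245\ldots$

For $y\ge y_1$,

$$\Delta'(y)=\alpha-2h+\eta R(y), \tag{9}$$

which decreases from $0.28782$ to $\alpha-2h=0.13860$. For $|\xi|\le1$,

$$\Delta'(y)=-2h+\eta\,[R(y)+R(2h-y)]=-b_0+\sum_{k\ge1}b_k\xi^{2k},$$

where

$$b_0=2h-2\eta I_0,\qquad b_k=\frac{2\eta I_{2k}}{(2k)!\,\alpha^{2k}}>0,\qquad I_n=\int_0^\infty s^ne^{-hs-s^2/2}ds .$$

The moments follow from $I_0=R(h)=0.967395$, $I_1=1-hI_0$ and $I_{n+1}=nI_{n-1}-hI_n$. To five decimals,

$$b_0=0.13147,\quad b_1=0.30714,\quad b_2=0.09045,\quad b_3=0.01842,\quad \sum_{k\ge4}b_k=0.00328 .$$

The last value comes from Eq. (9) at $y_1$.

Now integrate, using $dy=d\xi/\alpha$ and $0\le\sum_{k\ge4}b_k/(2k+1)\le\frac19\sum_{k\ge4}b_k$. For $0\le\xi\le1$ this gives

$$\begin{gathered}-0.132\le\Delta'\le\min(0.288,\ -0.131+0.42\,\xi^2),\\ -0.627\,\xi+0.487\,\xi^3\le4\Delta\le-0.625\,\xi+0.589\,\xi^3,\\ -0.040\le4\Delta(y_1)\le-0.038 .\end{gathered}\tag{10}$$

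### The Second Inequality

Take $M_1=M_0+m$, with the continuous correction

$$m=\begin{cases}0,&\xi\le-1,\\ -0.13\,(1+\xi)^2(1-2\xi),&-1\le\xi\le0,\\ -0.13+0.25\,\xi^2,&0\le\xi\le1,\\ 0.55-0.43\,y_1/y,&\xi\ge1.\end{cases}$$

We first check that $M_1\ge0$. On $y>-\alpha$ the function $M_0''=\eta R''$ is decreasing, so by Taylor's formula $M_0/(y+\alpha)^2$ is decreasing. Also $M_0(h)>0.63$. Thus $M_0\ge0.63(1+\xi)^2\ge|m|$ for $-1\le\xi\le0$, and $M_0\ge0.63>-m$ for $\xi\ge0$.

Let $E=\mathcal H[\tilde p,M_1]+4\Delta-\alpha^2$. For $\xi>-1$, substituting $\tilde p+M_1=2y+\Delta'+m$ and $\mathcal H[p,M_0]=\alpha^2$ gives

$$E=m'-ym+4\Delta-\tfrac14(\Delta'+m)^2 .$$

Primes still denote derivatives in $y=h+\xi/\alpha$. We show $E>0$ on each of the four intervals.

*Case $\xi<-1$.* Write $y=-\alpha-z$. Symmetry and Eqs. (9) and (10) give $0<\Delta'<0.288$ and $4\Delta\ge0.038-1.152z$. Hence

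$$E=2\alpha z+z^2-\tfrac14(z+\Delta')^2+4\Delta\ \ge\ 0.017+0.38z+0.75z^2>0 .$$

*Case $-1<\xi<0$.* Put $r=-\xi$. Then $m'=-0.78\,\alpha\, r(1-r)$ and $4\Delta\ge0.625r-0.589r^3$. Also $|\Delta'+m|\le0.288$, so the square term is at most $0.0208$. Expanding and using $r^4\le r^3$,

$$\begin{aligned}E&\ge0.0247-0.185r+0.518r^2-0.034r^3-0.310r^4\\ &\ge0.0247-0.011r-r(1-r)(0.174-0.344r).\end{aligned}$$

Since $r(0.174-0.344r)\le0.0221$, we get $E\ge0.0247-0.011r-0.0221(1-r)>0$.

*Case $0<\xi<1$.* Here $m'=0.5\,\alpha\,\xi$, and Eq. (10) gives

$$\begin{aligned}m'-ym+4\Delta&\ge0.0455-0.053\xi-0.088\xi^2+0.189\xi^3\\ &\ge0.02+(\xi-\tfrac12)^2(0.101+0.189\xi).\end{aligned}$$

Moreover $-0.262\le\Delta'+m\le-0.261+0.67\xi^2$. For $\xi\le0.88$ the square term is below $0.018$. For $\xi\ge0.88$ it is below $0.042$, while the displayed bound exceeds $0.058$.

*Case $\xi>1$.* At the left endpoint,

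$$E(y_1^+)\ge0.43/y_1-0.12\,y_1-0.040-\tfrac14(0.408)^2>0.01 .$$

It suffices to show that $E$ increases. By Eq. (9),

$$E'=-\frac{0.86\,y_1}{y^3}-0.55+4(\alpha-2h)+4\eta R-\tfrac12(\Delta'+m)(\Delta''+m').$$

We have $4(\alpha-2h)>0.55$, $\Delta''<0$ and $0<\Delta'+m<0.84$. The standard bound $R(y)>y/(1+y^2)$ then gives

$$yE'\ge\frac{4\eta y_1^2}{1+y_1^2}-\frac{0.86}{y_1}-0.42\times0.43>0.08 .$$

This proves the lemma. ∎

## B. Proof of the Dissipation Bound

### A Duality Inequality

Let $\ell=\sqrt{2t}$ and $y=(x-c)/\ell$, with $c$ fixed. Let $\psi$ be $\Psi$ or $\tilde\Psi$, and put $P=\psi'$. The continuity equation $\partial_t\rho=-\partial_x(\rho u)$ gives

$$\ell^2\frac{d}{dt}\langle\psi(y)\rangle=\langle\ell uP-yP\rangle .$$

For any Lipschitz function $N(y)$, integration by parts gives $\ell\langle Nu\rangle=\ell\langle NF\rangle+\langle N'\rangle$. Combining these identities with $(\ell u)^2-\ell u(P+N)\ge-\frac14(P+N)^2$, we obtain

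$$\ell^2\Big(\sigma-\frac d{dt}\langle\psi(y)\rangle\Big)\ \ge\ \big\langle\mathcal H[P,N]\big\rangle+\ell\,\langle NF\rangle. \tag{11}$$

### Switching Between the Test Functions

Define

$$G(t)=\min_{c\in\mathbb R}\ \min\big\{\langle\Psi(y)\rangle,\ \langle\tilde\Psi(y)\rangle\big\}\ \ge0 .$$

Because $\Psi$ grows quadratically, the minimum is attained and $G$ is continuous. As $c$ varies, the two families of test functions are mirror images of each other. Hence $G$ is unchanged when $\rho$ is reflected.

Let $\mu=\langle x\rangle$. If $\operatorname{Var}X_t\le2t$, the choice $c=\mu$ shows that $G(t)=O(1)$. Jensen's inequality then shows that every minimizer satisfies $|c-\mu|=O(\ell)$.

Fix a time and a minimizer $c$. If the minimum is $\langle\Psi\rangle$, choose $(P,M)=(p,M_0)$. Otherwise choose $(P,M)=(\tilde p,M_1)$, and note that $\langle\Delta\rangle\le0$. In both cases Eq. (8) gives

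$$\big\langle\mathcal H[P,M]\big\rangle\ge\alpha^2. \tag{12}$$

Keeping $c$ and the test function fixed bounds $G$ from above at later times. The upper right derivative $d^+G/dt$ is therefore at most the derivative in Eq. (11).

If $F\ge0$, take $N=M$. Then $\langle NF\rangle\ge0$, so

$$\frac{d^+G}{dt}\le\sigma-\frac{\alpha^2}{2t}.$$

If $F\le0$, the same inequality follows by reflection. It holds at every continuity time of $F$. Integrating, and using $G(t_0)=O(1)$ and $G(t_1)\ge0$, proves Theorem 1. ∎

## C. Upper Bound for Convex Traps

### Preliminaries

We may assume that $U$ is smooth, with bounded derivatives of order two and higher. Indeed, mollification preserves $\mathcal U_K$, and under it $U'$ converges uniformly while $U''$ converges boundedly almost everywhere. The processes converge in $L^2$ by Gronwall's inequality, and their laws converge in total variation by Girsanov's theorem. Hence Eq. (1) converges.

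Let $Z$ be the difference of two independent copies of $X$ under the same protocol. Convexity gives

$$\frac d{dt}\mathbb EZ^2\le4-\frac2K\,\mathbb EZ^2,\qquad \frac d{dt}\mathbb EZ^4\le24\,\mathbb EZ^2 .$$

Consequently

$$\operatorname{Var}X_t\le\min(2t,K),\qquad\langle(x-\mu)^4\rangle\le48t^2. \tag{13}$$

The entropy $S=-\langle\ln\rho\rangle$ satisfies $\dot Q=\dot S-\sigma$ and $\dot S=\mathcal I-\langle U''\rangle$, where $\mathcal I=\langle(\partial_x\ln\rho)^2\rangle$. Stam's inequality [17] states that $\mathcal I\mathcal N\ge1$, with $\mathcal N=e^{2S}/(2\pi e)$. It gives $\dot{\mathcal N}\ge2-2\mathcal N$, so $\mathcal N(1)\ge1-e^{-2}$.

Also $Q(1)\le1$, and the Gaussian maximizes entropy at fixed variance. Therefore, for $t\ge1$,

$$Q(t)\le S(t)-\int_1^t\sigma\,ds+O(1),\qquad S(t)\le\tfrac12\ln\min(t,K)+O(1). \tag{14}$$

The length of the interval $\{|U'|\le1/L\}$ decreases continuously from $\infty$ to $0$ as $L$ increases. Define $L$ by requiring this length to equal $L$. The stiffness bounds give $2\le L^2\le2K$. We call this interval, translated by $\lambda_t$, the floor $[x_-,x_+]$.

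### Times $1\le t\le L^2$

Fix such a time. By reflection, assume that $\mu$ is at or to the left of the midpoint of the floor. Then $F=-U'(x-\lambda)\ge-1/L$ for all $x\le\mu+L/2$.

Let $\chi(x)$ equal $1$ for $x\le\mu+L/4$, equal $0$ for $x\ge\mu+L/2$, and be linear in between. Choose $c$, $P$ and $M$ as in Appendix B, and apply Eq. (11) with $N=\chi M$.

By Eq. (13) and $|c-\mu|=O(\ell)$, we have $\langle y^4\rangle=O(1)$. Thus

$$\ell\langle NF\rangle\ge-\frac\ell L\langle M\rangle\ge-O(\ell/L).$$

The functions $\mathcal H[P,N]$ and $\mathcal H[P,M]$ agree for $x<\mu+L/4$. Elsewhere they differ by $O(1+y^2)$, because $P$ and $M$ are Lipschitz and $\ell\le\sqrt2L$. Their averages therefore differ by

$$O\big(\langle(1+y^2)\,|x-\mu|\rangle/L\big)=O(\ell/L).$$

With Eq. (12), this gives

$$\frac{d^+G}{dt}\le\sigma-\frac{\alpha^2}{2t}+O\Big(\frac1{L\sqrt t}\Big).$$

The error integrates to $O(1)$ on $[1,L^2]$. Hence

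$$\int_1^t\sigma\,ds\ge\frac{\alpha^2}2\ln t-O(1),\qquad1\le t\le L^2. \tag{15}$$

Since $t\le2K$ in this range, Eqs. (14) and (15) prove the upper bound in Eq. (3) there.

### Times $t>L^2$

Fix $t>L^2$ and put $H=2\min(t,K)$. Then $H\ge L^2$, and $H$ bounds the variance on $[0,t]$. For a large absolute constant $a\ge3$, define

$$D=aL\,(H/L^2)^{1/8},\qquad\Lambda(s)=\frac1D\min_c\big\langle(|x-c|-D)_+\big\rangle .$$

The function $\Lambda$ is continuous, and $\Lambda(L^2)\le\sqrt2L/D\le1$. Comparing $\rho$ with the density proportional to $e^{-(|x-c|-D)_+/D}$ through Gibbs' inequality gives

$$S\le\ln(4D)+\Lambda. \tag{16}$$

We claim that $d^+\Lambda/ds\le\sigma$ whenever $\Lambda\ge1$. At a minimizer $c$, the tails $\{x>c+D\}$ and $\{x<c-D\}$ have the same probability $\theta$. Let $f$ be the indicator of the right tail minus that of the left tail. Since $\langle f\rangle=0$, the Cauchy–Schwarz inequality gives

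$$D\Lambda=\langle(x-\mu)f\rangle-2D\theta\le\sqrt{2\theta H},\qquad D\,\frac{d^+\Lambda}{ds}\le\langle fu\rangle\le\sqrt{2\theta\sigma}. \tag{17}$$

In particular, $\Lambda\ge1$ implies

$$\theta\ge\frac{D^2}{2H}=\frac{a^8}{2}\Big(\frac LD\Big)^6. \tag{18}$$

Next we bound $\theta$ from above. By reflection, assume that $c$ is at or to the right of the midpoint of the floor. Set

$$g(x)=\min\{1,\ 2(x-x_+)_+/D\}^6 .$$

Then $g=1$ on the right tail, and $F\le-1/L$ wherever $g>0$. The identity $\langle gu\rangle=\langle gF+g'\rangle$ yields

$$\langle g\rangle/L\le\langle g'\rangle-\langle gu\rangle .$$

By Young's inequality and $g^2\le g$,

$$g'\le\frac{12}{D}\,g^{5/6}\le\frac g{4L}+O\Big(\frac{L^5}{D^6}\Big),\qquad-\langle gu\rangle\le\frac{\langle g\rangle}{4L}+L\sigma .$$

Hence $\theta\le\langle g\rangle\le2L^2\sigma+O(L^6/D^6)$, with a constant independent of $a$.

By Eq. (18), we can fix $a$ so that the last term is at most $\theta/2$. Then $\theta\le4L^2\sigma$, and Eq. (17) gives $d^+\Lambda/ds\le\sqrt8\,L\sigma/D\le\sigma$. This proves the claim.

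Integrating from the last time at which $\Lambda\le1$ gives $\Lambda(t)\le1+\int_{L^2}^t\sigma\,ds$. Together with Eqs. (14)–(16), this yields

$$Q(t)\le\ln D-\alpha^2\ln L+O(1)=\frac\eta2\ln L^2+\frac18\ln\frac H{L^2}+O(1).$$

Since $1/8<\eta/2$ and $H\ge L^2$, the right side is at most $\frac\eta2\ln H+O(1)$. This completes the upper bound in Theorem 2. ∎

## D. The Two-Stiffness Trap

### Comparison with a Reflecting Wall

Take the trap and protocol of Eq. (4). For $t\le K$, let

$$Y_t=\sup_{s\le t}\big[\lambda_s+\sqrt2\,(B_t-B_s)\big]$$

be Brownian motion reflected at $\lambda_t$. By Brownian scaling, the law of $Y_t/\sqrt{2t}$ does not depend on $t$.

In the time variable $\frac12\ln t$, this ratio is an Ornstein–Uhlenbeck process reflected at $-\alpha$. Its unique invariant law is the standard Gaussian conditioned to exceed $-\alpha$, which has mean $1/R(-\alpha)=h$. Thus $\mathbb EY_t=h\sqrt{2t}$.

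The drift of $X$ is nonpositive while $X>\lambda$. Considering the last time at which $X=\lambda$ shows that $X_t\le Y_t$. Hence $\mathbb E(X_t-\lambda_t)_+=O(\sqrt t)$.

The drift is also at least $-(X-\lambda)_+/K$. Integrating it from $s$ to $t$ and taking the supremum over $s$ gives

$$Y_t\le X_t+\sup_{s\le t}(\lambda_s-X_s)_++\frac1K\int_0^t(X_s-\lambda_s)_+\,ds. \tag{19}$$

To bound the penetration $Z=\lambda-X$, let $dV=-V\,ds-\sqrt2\,dB$ with $V_0=0$. Since $\dot\lambda\le0$, we have $d(Z-V)\le-(Z-V)\,ds$ on every excursion with $Z>0$. It follows that $\sup_{s\le t}(Z_s)_+\le2\sup_{s\le t}|V_s|$.

Summing over unit time intervals gives $\mathbb E\sup_{s\le t}V_s^4=O(t)$ for $t\ge1$. Taking expectations in Eq. (19), we find

$$\mu(t)\ge h\sqrt{2t}-O(t^{1/4})-O(t^{3/2}/K),\qquad1\le t\le K. \tag{20}$$

For $t\le1$, the bound $|U'(z)|\le|z|$ gives $|\mu(t)|=O(t)$.

### The Extracted Work

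Let $t_*=\min(t,K)$. The mean force on the particle is $\dot\mu$, and the trap recedes at speed $\alpha/\sqrt{2s}$ until time $t_*$. The extracted work is therefore

$$W=\int_0^{t_*}\frac{\alpha\,\dot\mu(s)}{\sqrt{2s}}\,ds=\frac{\alpha\,\mu(t_*)}{\sqrt{2t_*}}+\alpha\int_0^{t_*}\frac{\mu(s)}{(2s)^{3/2}}\,ds .$$

By Eq. (20), $W\ge\frac{\alpha h}2\ln t_*-O(1)$. Finally, $\alpha h=\eta$ and $Q(t)=W+\mathbb E\,U(X_t-\lambda_t)\ge W$. This completes the proof of Theorem 2. ∎

## E. Steady-State Power and the Envelope

Put $\mathcal P_0=\sup_{t>0}[Q_K(t)-C]/t$. The harmonic trap and Eq. (1) give

$$\tfrac12(1-e^{-2t})\le Q_K(t)\le t,$$

so $0\le\mathcal P_0\le1$. We will use the fact that adding a linear function preserves $\mathcal U_K$. In the next two subsections, implied constants may depend on everything except $t_f$ and, in the upper bound, the policy.

### Upper Bound on the Net Power

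Pass to the moving frame:

$$\tilde X=X-vt,\qquad\tilde\lambda=\lambda-vt,\qquad\tilde U(z)=U(z)+vz .$$

Then $\tilde X$ moves in the trap $\tilde U\in\mathcal U_K$, and

$$U''-U'^2=\tilde U''-\tilde U'^2+2v\tilde U'-v^2 .$$

Let $\tilde Q$ be the heat in this frame. Using $\mathbb E\int\tilde U'dt=-\mathbb E(\tilde X_{t_f}-X_0)$ and $\tilde\lambda_{t_f}=0$, we get

$$-\mathcal J=\tilde Q-C\,\mathbb En-v^2t_f-\mathbb E\big[U(\tilde X_{t_f})+2v\tilde X_{t_f}\big]+O(1),$$

where $n$ is the number of readings. The function $U(z)+2vz$ is bounded below.

The readings divide the horizon into at most $n+1$ intervals. Conditionally on the past at the start of an interval, its initial position, its trap path and its duration $t_i$ are all fixed. Its conditional heat is therefore at most $Q_K(t_i)\le C+\mathcal P_0t_i$. Summing gives

$$-\mathcal J\le(\mathcal P_0-v^2)\,t_f+O(1).$$

### Attainment

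Take any trap $\tilde U\in\mathcal U_K$ and any protocol $\tilde\lambda$ of duration $t$, with heat $\tilde Q$ and mean displacement $v_0t$. Put $w=v-v_0$.

After each reading, use the trap $U(z)=\tilde U(z)-wz$ and the path $\tilde\lambda_s+ws$, measured from the observed position. The particle then follows $\tilde X_s+ws$. Each cycle has mean displacement $vt$ and heat

$$\tilde Q-2wv_0t-w^2t=\tilde Q+(v_0^2-v^2)\,t\ \ge\ \tilde Q-v^2t .$$

Repeat the cycle $\lfloor(t_f-\sqrt{t_f})/t\rfloor$ times. The displacements are independent, so their sum has variance $O(t_f)$. Then read once more, place the trap minimum on the particle, and move the trap to $\lambda_f$ at constant speed.

This speed has second moment $O(1)$. Since $U''\ge1/K$, the mean squared distance from the particle to the trap minimum stays $O(1)$. The last stage thus costs $O(\sqrt{t_f})$, and the long-run net power is at least $(\tilde Q-C)/t-v^2$. Taking the supremum over $\tilde U$, $\tilde\lambda$ and $t$ proves Eq. (5).

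### The $C_{env}(v)$ Envelope

Since $\mathcal P_0\le1$, the net power cannot be positive for $v\ge1$. For $v<1$, Eq. (5) gives

$$C_{env}(v)=\sup_{t>0}\,\big[Q_K(t)-v^2t\big].$$

By Theorem 2, the choice $t=\min(K,v^{-2})$ gives the lower bound in Eq. (6). The upper bound follows from Theorem 2 and $\ln t\le\ln v^{-2}+v^2t$, since times $t\le1$ contribute at most $1$.

Finally, let $A$ be an absolute bound for the error in Eq. (3). Taking $t=K=e^{2(C+A+1)/\eta}$ gives $\mathcal P_K(C,0)\ge e^{-2(C+A+1)/\eta}$. Conversely, for $t\ge1$ and every $K$,

$$\frac{Q_K(t)-C}{t}\le\frac{\frac\eta2\ln t+A-C}{t}\le\frac{\eta}{2e}\,e^{-2(C-A)/\eta}.$$

Times $t\le1$ contribute at most $1$, and contribute a positive amount only if $C<1$. This proves Eq. (7) and completes the proof of Theorem 3. ∎
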